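\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sq}[2]{\lVert #1\rVert^2_{#2}}
\newcommand{\Z}[2]{\mathbb{Z}_{#1,#2}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\LARGE A Least-Squares Proof of the Reduction Theorem\\[1mm] for the Parallel Riccati Factorization}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}
The Newton step in Model Predictive Control (MPC) can be computed in parallel by cutting the prediction horizon into batches. A theorem of Nielsen and Axehill states that a batch can be replaced, before its terminal cost is known, by a single stage with no more control signals than states. Earlier derivations go through a condensed system of equations or through a dual problem. In this paper the theorem is deduced from one sum of squares. For any trajectory of the batch, the reduced control signal is defined by a least-squares fit. The normal equations of the fit are the reduced dynamics, and its residual is the difference between the original and the reduced cost. The proof uses no duality, matrix decomposition or matrix inverse. It also covers the singular control weights that arise when the reduction is repeated.

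\vspace{3mm}
\noindent\textbf{Keywords}
Model Predictive Control, Riccati Recursion, Parallel Computation, Least Squares

\section{Introduction}
\label{sec:intro}
Solvers for Model Predictive Control (MPC) spend much of their time on linear quadratic control problems, whose solutions are the Newton steps of the solver. The Riccati recursion solves such a problem in time proportional to the prediction horizon $N$~\cite{rao}, but it visits the stages one at a time. Nielsen and Axehill~\cite{na14} obtained a parallel version that runs in time $\mathcal{O}(\log N)$. It rests on their Theorem~1, by which a batch of consecutive stages with unknown terminal cost can be reduced to a single stage.

There are two main routes to results of this kind. In~\cite{na14} the states of the batch are eliminated, and the resulting dense equation for the feedback gain is compressed by a singular value decomposition and two changes of variables. The method is developed further in~\cite{na15}. A shortened account, which keeps the dense equation and an orthonormal basis, is given in~\cite{na15mhe}. The second route attaches a multiplier to the final state, as in the classical sweep method~\cite{bryson}; see~\cite{xu} for a discrete-time treatment. In~\cite{sarkka} the optimal cost between two states is represented by a dual function, and rules for combining such functions are derived. In~\cite{jallet} and~\cite{zhang}, which are related to the partitioned dynamic programming of~\cite{wright}, a Riccati recursion parametrized by the multiplier is used and the batches are joined in a saddle-point problem. In~\cite{sousa} the combination rules are proved for singular data by eliminating variables from saddle-point equations.

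The contribution of this paper is a simpler proof of the theorem in~\cite{na14}. The theorem, the reduced matrices and the parallel algorithm are all due to Nielsen and Axehill. The tools are classical as well: completion of squares, and the projection idea behind minimum-norm control~\cite{luenberger}. What appears to be new is their arrangement. The works above optimize over the trajectory. Here the trajectory is held fixed, and a sum of squares is minimized over the reduced control signal. One stationarity condition then yields the reduced dynamics, the reduced cost and both directions of the equivalence.

Throughout, $\Z{i}{j}=\{i,\ldots,j\}$, and $\mathcal{R}(X)$ and $\mathcal{N}(X)$ are the range and null space of $X$. For symmetric $X$, $\sq{z}{X}$ stands for $z^TXz$, and $X\succ0$ ($X\succeq0$) means that $X$ is positive (semi)definite. Sans-serif letters are used for stacked quantities.

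Section~\ref{sec:prob} states the problem and Section~\ref{sec:ric} recalls the serial recursion. The theorem is proved, and the proof is compared with earlier ones, in Section~\ref{sec:red}. Section~\ref{sec:par} treats repeated reduction, and conclusions are drawn in Section~\ref{sec:concl}.

\section{Problem Formulation}
\label{sec:prob}
Let $x_t\in\R^{n_x}$ and $u_t\in\R^{n_u}$. The equality constrained MPC problem is
\begin{equation}
\label{eq:prob}
\begin{aligned}
\min_{\mathsf{x},\mathsf{u}}\quad&\sum_{t=0}^{N-1}\ell_t(x_t,u_t)+\tfrac12\sq{x_N}{Q_{x,N}}\\
\text{s.t.}\quad&x_0=\bar x_0,\qquad x_{t+1}=A_tx_t+B_tu_t,\quad t\in\Z{0}{N-1},
\end{aligned}
\end{equation}
with stage costs
\[
\ell_t(x,u)=\frac12\begin{bmatrix}x\\u\end{bmatrix}^TQ_t\begin{bmatrix}x\\u\end{bmatrix},\qquad
Q_t=\begin{bmatrix}Q_{x,t}&Q_{xu,t}\\Q_{xu,t}^T&Q_{u,t}\end{bmatrix}.
\]
A pair $(\mathsf{x},\mathsf{u})$ that satisfies the dynamics is called a \emph{trajectory}. The following is assumed in the whole paper.

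\begin{assumption}
\label{ass}
$Q_{x,N}\succeq0$, and for all $t$, $Q_t\succeq0$ and $\mathcal{N}(Q_{u,t})\subseteq\mathcal{N}(B_t)$.
\end{assumption}

\begin{remark}
In~\cite{na14} it is required that $Q_{u,t}\succ0$, which makes the inclusion trivial. The weaker condition is used here because the reduced problem inherits it.
\end{remark}

\section{Serial Riccati Recursion}
\label{sec:ric}
Problem~\eqref{eq:prob} is solved serially by running Algorithm~\ref{alg} from $P_N=Q_{x,N}$ and then simulating the dynamics with $u_t=K_{t+1}x_t$.

\begin{algorithm}[ht]
\caption{Riccati factorization from a given $P_N\succeq0$}
\label{alg}
\begin{algorithmic}[1]
\FOR{$t=N-1,\ldots,0$}
\STATE $F_{t+1}:=Q_{x,t}+A_t^TP_{t+1}A_t$
\STATE $G_{t+1}:=Q_{u,t}+B_t^TP_{t+1}B_t$
\STATE $H_{t+1}:=Q_{xu,t}+A_t^TP_{t+1}B_t$
\STATE Choose any $K_{t+1}$ with $G_{t+1}K_{t+1}=-H_{t+1}^T$
\STATE $P_t:=F_{t+1}-K_{t+1}^TG_{t+1}K_{t+1}$
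\ENDFOR
\end{algorithmic}
\end{algorithm}

Each step completes a square. Whenever $x_{t+1}=A_tx_t+B_tu_t$,
\begin{equation}
\label{eq:square}
\sq{u_t-K_{t+1}x_t}{G_{t+1}}=2\ell_t(x_t,u_t)+\sq{x_{t+1}}{P_{t+1}}-\sq{x_t}{P_t},
\end{equation}
since both sides expand to $\sq{u_t}{G_{t+1}}+2x_t^TH_{t+1}u_t+\sq{x_t}{F_{t+1}-P_t}$. The usual properties of the serial recursion follow from this identity.

\begin{lemma}
\label{lem:serial}
Algorithm~\ref{alg} is well defined, and the following hold for all $t$.
\begin{enumerate}
\item[(i)] $P_t\succeq0$, $G_{t+1}\succeq Q_{u,t}\succeq0$ and $\mathcal{R}(B_t^T)\subseteq\mathcal{R}(G_{t+1})$.
\item[(ii)] For the terminal weight $P_N$, the optimal cost-to-go from $x_t$ is $\frac12\sq{x_t}{P_t}$. It is attained by $u_s=K_{s+1}x_s$, $s\ge t$, and all optimal trajectories from $x_t$ have the same states.
\end{enumerate}
\end{lemma}
\begin{proof}
The routine verification is included in Appendix~\ref{app}.
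\end{proof}

\section{Decomposition and reduction}
\label{sec:red}
The batches are defined in Section~\ref{sec:split}, one batch is reduced in Section~\ref{sec:one}, and the reduced batches are joined in Section~\ref{sec:join}.

\subsection{Dividing the horizon into batches}
\label{sec:split}
Choose division points $0=t_0<t_1<\cdots<t_{p+1}=N$, and let batch $i\in\Z{0}{p}$ consist of the stages $t_i,\ldots,t_{i+1}-1$. The rest of the horizon affects a batch only through its initial state $\hat x$ and the cost-to-go matrix $\Pi$ at its end.

Until Section~\ref{sec:join} a single batch is considered. Its time is counted from $0$ and its length is written $N$. The corresponding subproblem is
\begin{equation}
\label{eq:sub}
\min\;V(\mathsf{x},\mathsf{u})+\tfrac12\sq{x_N}{\Pi},\qquad
V(\mathsf{x},\mathsf{u})\triangleq\sum_{t=0}^{N-1}\ell_t(x_t,u_t),
\end{equation}
taken over all trajectories with $x_0=\hat x$. Both $\hat x$ and $\Pi$ are unknown when the batch is reduced.

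\subsection{Reducing a subproblem to one stage}
\label{sec:one}
Let $P_t$, $G_{t+1}$ and $K_{t+1}$ come from Algorithm~\ref{alg} with the preliminary choice $P_N=0$. Following~\cite[Algorithm~4]{na14}, let $C_t$ and $M_{t+1}$ satisfy
\begin{equation}
\label{eq:CM}
C_N=I,\qquad C_t=(A_t+B_tK_{t+1})^TC_{t+1},\qquad G_{t+1}M_{t+1}=-B_t^TC_{t+1},
\end{equation}
where the last equation is solvable by Lemma~\ref{lem:serial}(i), and set
\begin{equation}
\label{eq:hat}
\hat Q_x\triangleq P_0,\qquad \hat A\triangleq C_0^T,\qquad
\hat B=\hat Q_u\triangleq\sum_{t=0}^{N-1}M_{t+1}^TG_{t+1}M_{t+1}.
\end{equation}
None of these matrices depends on $\hat x$ or $\Pi$. The idea is to measure how far a given trajectory is from obeying the control law
\begin{equation}
\label{eq:law}
u_t=K_{t+1}x_t-M_{t+1}\hat u,\qquad t\in\Z{0}{N-1},
\end{equation}
which has one parameter $\hat u\in\R^{n_x}$ for the whole batch. The measure is
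\[
R(\hat u)\triangleq\frac12\sum_{t=0}^{N-1}\sq{u_t-K_{t+1}x_t+M_{t+1}\hat u}{G_{t+1}}\;\ge\;0.
\]

\begin{lemma}
\label{lem:id}
For every trajectory and every $\hat u\in\R^{n_x}$,
\begin{equation}
\label{eq:id}
R(\hat u)=V(\mathsf{x},\mathsf{u})-\tfrac12\sq{x_0}{\hat Q_x}+\hat u^T(\hat Ax_0-x_N)+\tfrac12\sq{\hat u}{\hat Q_u}.
\end{equation}
\end{lemma}
\begin{proof}
Expand $R$ in powers of $\hat u$. By~\eqref{eq:square} and $P_N=0$, the constant term telescopes to $V-\frac12\sq{x_0}{P_0}$. By~\eqref{eq:CM} and the dynamics,
\begin{align*}
M_{t+1}^TG_{t+1}(u_t-K_{t+1}x_t)&=-C_{t+1}^T\bigl(x_{t+1}-(A_t+B_tK_{t+1})x_t\bigr)\\
&=C_t^Tx_t-C_{t+1}^Tx_{t+1},
\end{align*}
so the linear term telescopes to $\hat u^T(\hat Ax_0-x_N)$. The quadratic term is $\frac12\sq{\hat u}{\hat Q_u}$ by~\eqref{eq:hat}.
\end{proof}

The next result is Theorem~1 of~\cite{na14}, with the meaning of the reduction written out.

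\begin{theorem}
\label{thm}
Define the reduced cost and the reduced dynamics by
\begin{align}
\hat V(\hat x,\hat u)&\triangleq\tfrac12\sq{\hat x}{\hat Q_x}+\tfrac12\sq{\hat u}{\hat Q_u},\label{eq:cost}\\
x_N&=\hat A\hat x+\hat B\hat u.\label{eq:dyn}
\end{align}
\begin{enumerate}
\item[(a)] For every trajectory from $\hat x$, some $\hat u$ satisfies~\eqref{eq:dyn} and $\hat V(\hat x,\hat u)\le V(\mathsf{x},\mathsf{u})$.
\item[(b)] For every $\hat u$, the trajectory from $\hat x$ generated by~\eqref{eq:law} satisfies~\eqref{eq:dyn} and $\hat V(\hat x,\hat u)=V(\mathsf{x},\mathsf{u})$.
\end{enumerate}
Consequently, for all $\hat x$ and $\Pi$, the subproblem~\eqref{eq:sub} has the same optimal value as the one-stage problem
\begin{equation}
\label{eq:small}
\min_{\hat u,\,x_N}\;\hat V(\hat x,\hat u)+\tfrac12\sq{x_N}{\Pi}\quad\text{s.t.}\quad x_N=\hat A\hat x+\hat B\hat u,
\end{equation}
and (a) and (b) carry solutions of either problem to solutions of the other. The signal $\hat u$ may be confined to a subspace of dimension $n_{\hat u}\triangleq\operatorname{rank}\hat Q_u\le n_x$.
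\end{theorem}

\begin{proof}
Fix a trajectory from $\hat x$. Minimizing $R$ is a linear least-squares problem, so a minimizer exists. At any minimizer $\hat u$, the gradient $\hat A\hat x-x_N+\hat Q_u\hat u$ of~\eqref{eq:id} vanishes. This is~\eqref{eq:dyn}, and inserting it in~\eqref{eq:id} gives
\[
R(\hat u)=V(\mathsf{x},\mathsf{u})-\hat V(\hat x,\hat u).
\]
Since $R\ge0$, (a) follows. For the trajectory in (b), the given $\hat u$ has $R(\hat u)=0$. It is therefore a minimizer, and (b) follows.

The passages (a) and (b) preserve $x_N$, and hence the terminal cost, and neither increases the remaining cost. Thus the optimal values agree and solutions go to solutions. Finally, \eqref{eq:cost} and~\eqref{eq:dyn} are unchanged when $\hat u$ is replaced by its orthogonal projection on $\mathcal{R}(\hat Q_u)$.
\end{proof}

\begin{remark}[Agreement with the original formulas]
Let $Q_{u,t}\succ0$, so that $G_{t+1}\succ0$. By~\eqref{eq:CM}, $C_t^T=(A_{N-1}+B_{N-1}K_N)\cdots(A_t+B_tK_{t+1})$. Hence $\hat A$ is the closed-loop product of~\cite{na14}, and the stacked matrices used there are
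\[
\mathsf{S}=\begin{bmatrix}C_1^TB_0&\cdots&C_N^TB_{N-1}\end{bmatrix},\qquad
\bar{\mathsf{Q}}=\operatorname{diag}(G_1,\ldots,G_N).
\]
Inserting $M_{t+1}=-G_{t+1}^{-1}B_t^TC_{t+1}$ in~\eqref{eq:hat} gives $\hat B=\hat Q_u=\mathsf{S}\bar{\mathsf{Q}}^{-1}\mathsf{S}^T$ and $n_{\hat u}=\operatorname{rank}\mathsf{S}$, as in~\cite{na14}. If $\hat u=\hat K\hat x$ solves~\eqref{eq:small}, then by (b) the optimal corrections $u_t-K_{t+1}x_t$ stack to $\bar{\mathsf{Q}}^{-1}\mathsf{S}^T\hat K\hat x$. This is the gain found in the original proof.
\end{remark}

\begin{remark}[Other terminal costs]
Parts (a) and (b) do not mention the terminal cost, so it can be any function of $x_N$, and $x_N$ can be constrained. The free choice of a preliminary $P_N\succeq0$, noted in~\cite{na14}, is also covered. Both proofs then hold with $V+\frac12\sq{x_N}{P_N}$ in place of $V$, and the terminal weight in~\eqref{eq:small} becomes $\Pi-P_N$.
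\end{remark}

\begin{remark}[Comparison with earlier arguments]
The constant term in~\eqref{eq:id} is the content of Lemma~1 in~\cite{na14}. What follows that lemma there (condensing, a dense Riccati step, a singular value decomposition and two substitutions) is replaced here by one telescoping sum and one gradient.

The closest earlier work is the dual approach. With $\lambda=-\hat u$, identity~\eqref{eq:id} completes the square in the Lagrangian $V+\lambda^Tx_N$. Minimizing over trajectories leads to the dual function in~\cite[Eq.~(33)]{sarkka} and~\cite[Eq.~(11)]{zhang}, so Lemma~\ref{lem:id} is implicit in those papers. To reach Theorem~\ref{thm} from the dual function, one goes on to invoke strong duality, evaluate a supremum that is infinite at unreachable final states, and recover a primal trajectory.

Alternatively, one can combine~\eqref{eq:square} with the theory of minimum-norm control. One then shows that the Gramian $\hat Q_u$ has the same range as $\mathsf{S}$, computes the final state and the cost produced by~\eqref{eq:law}, and proves optimality by orthogonality. The proof above needs none of these as a separate step. In particular, the range condition $x_N-\hat A\hat x\in\mathcal{R}(\hat B)$ holds because normal equations are always solvable, and~\eqref{eq:law} is never simulated.
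\end{remark}

\subsection{Assembling the reduced MPC problem}
\label{sec:join}
Return to the full horizon, and let a subscript $i$ mark the quantities in~\eqref{eq:hat} and~\eqref{eq:cost} for batch $i\in\Z{0}{p-1}$. The terminal weight $Q_{x,N}$ of the last batch is known. Let $\hat Q_{x,p}$ be the cost-to-go matrix at $t_p$ that Algorithm~\ref{alg} computes from it. The reduced MPC problem is
\begin{equation}
\label{eq:master}
\begin{aligned}
\min_{\hat{\mathsf{x}},\hat{\mathsf{u}}}\quad&\sum_{i=0}^{p-1}\hat V_i(\hat x_i,\hat u_i)+\tfrac12\sq{\hat x_p}{\hat Q_{x,p}}\\
\text{s.t.}\quad&\hat x_0=\bar x_0,\qquad\hat x_{i+1}=\hat A_i\hat x_i+\hat B_i\hat u_i,\quad i\in\Z{0}{p-1}.
\end{aligned}
\end{equation}

\begin{corollary}
\label{cor}
Problem~\eqref{eq:master} satisfies Assumption~\ref{ass}. For each $i\in\Z{0}{p}$, its cost-to-go matrix and optimal state at stage $i$ equal those of~\eqref{eq:prob} at time $t_i$.
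\end{corollary}
\begin{proof}
All weights are positive semidefinite and $\hat B_i=\hat Q_{u,i}$, so Assumption~\ref{ass} holds.

Fix a state at time $t_i$. Apply Theorem~\ref{thm}(a) to batches $i,\ldots,p-1$ and Lemma~\ref{lem:serial}(ii) to batch $p$. This turns any trajectory of~\eqref{eq:prob} from that state into one of~\eqref{eq:master}, with the same states at the division points and no larger cost. Conversely, Theorem~\ref{thm}(b), followed by the optimal feedback in batch $p$, turns any trajectory of~\eqref{eq:master} into one of~\eqref{eq:prob} with the same states at the division points and equal cost.

The optimal costs-to-go therefore agree, and so do the symmetric matrices that represent them. For $i=0$ optimal trajectories correspond, and their states are unique by Lemma~\ref{lem:serial}(ii).
\end{proof}

\section{Parallel Riccati Recursion}
\label{sec:par}
The algorithm in~\cite{na14} reduces all batches simultaneously and then treats~\eqref{eq:master} in the same way, until the horizon is short. For batches of length $N_s$ the weight $\hat Q_{u,i}$ has rank at most $N_sn_u$, so it is singular whenever $N_sn_u<n_x$. No special treatment is needed for this case, since Corollary~\ref{cor} shows that Assumption~\ref{ass} holds on every level.

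Once a level has been solved, Corollary~\ref{cor} provides the exact initial state and terminal weight of each batch on the level below. Those batches can then be solved independently as in Section~\ref{sec:ric}. By induction over the levels, the bottom level returns the cost-to-go matrices and an optimal trajectory of~\eqref{eq:prob}.

With $p+1=\lceil N/N_s\rceil$ batches of length at most $N_s$, where $N_s\ge2$, the new horizon is $p<N/N_s$. There are thus $\mathcal{O}(\log N)$ levels. For fixed $n_x$, $n_u$ and $N_s$, and with one processor per batch, each level takes constant time in each direction. This recovers the $\mathcal{O}(\log N)$ bound of~\cite{na14}.

\section{Conclusions}
\label{sec:concl}
The reduction theorem of Nielsen and Axehill has been proved, with the original reduced matrices, by fitting one vector to an arbitrary trajectory. The fit also explains why the reduced input matrix equals the reduced control weight: both are the Hessian of $R$. Since nothing is inverted, the same proof applies on every level of the parallel algorithm.

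\appendix
\section{Proof of Lemma~\ref{lem:serial}}
\label{app}
Suppose that $P_{t+1}\succeq0$, which holds for $t=N-1$. Then $G_{t+1}\succeq Q_{u,t}\succeq0$, and
\begin{equation}
\label{eq:ranges}
\mathcal{R}(B_t^T)\subseteq\mathcal{R}(G_{t+1}),\qquad\mathcal{R}(H_{t+1}^T)\subseteq\mathcal{R}(G_{t+1}).
\end{equation}
This is immediate if $Q_{u,t}\succ0$. In general, $G_{t+1}w=0$ implies $w^TQ_{u,t}w=0$, and $Q_t\succeq0$ then forces $Q_{u,t}w=0$ and $Q_{xu,t}w=0$. By Assumption~\ref{ass}, $B_tw=0$, and hence $H_{t+1}w=0$. Taking orthogonal complements gives~\eqref{eq:ranges}. Thus $K_{t+1}$ exists, and~\eqref{eq:square} with $u_t=K_{t+1}x_t$ shows that $P_t\succeq0$. Part (i) follows by backward induction.

Summing~\eqref{eq:square} along a trajectory from $x_t$ gives
\[
\sum_{s=t}^{N-1}\ell_s(x_s,u_s)+\tfrac12\sq{x_N}{P_N}
=\tfrac12\sq{x_t}{P_t}+\tfrac12\sum_{s=t}^{N-1}\sq{u_s-K_{s+1}x_s}{G_{s+1}}.
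\]
The minimum is $\frac12\sq{x_t}{P_t}$, and it is attained exactly when $G_{s+1}(u_s-K_{s+1}x_s)=0$ for all $s$. Since $\mathcal{N}(G_{s+1})\subseteq\mathcal{N}(B_s)$, every optimal trajectory satisfies $x_{s+1}=(A_s+B_sK_{s+1})x_s$. This proves (ii).\qed

\begin{thebibliography}{99}

\bibitem{rao}
C.~V. Rao, S.~J. Wright and J.~B. Rawlings, ``Application of interior-point methods to model predictive control,'' \emph{J. Optim. Theory Appl.}, 99(3):723--757, 1998.

\bibitem{na14}
I.~Nielsen and D.~Axehill, ``A parallel Riccati factorization algorithm with applications to model predictive control,'' arXiv:1407.6898, 2014.

\bibitem{na15}
I.~Nielsen and D.~Axehill, ``A parallel structure exploiting factorization algorithm with applications to model predictive control,'' in \emph{Proc. 54th IEEE Conference on Decision and Control}, pp.~3932--3938, 2015.

\bibitem{na15mhe}
I.~Nielsen and D.~Axehill, ``An $\mathcal{O}(\log N)$ parallel algorithm for Newton step computations with applications to moving horizon estimation,'' arXiv:1510.03110, 2015.

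\bibitem{bryson}
A.~E. Bryson and Y.-C. Ho, \emph{Applied Optimal Control}. Hemisphere, 1975.

\bibitem{xu}
J.~Xu, J.~Liu, Z.~Zhang and W.~Wang, ``Q-learning for linear quadratic optimal control with terminal state constraint,'' arXiv:2307.09719, 2023.

\bibitem{sarkka}
S.~S\"arkk\"a and \'A.~F. Garc\'ia-Fern\'andez, ``Temporal parallelization of dynamic programming and linear quadratic control,'' \emph{IEEE Trans. Automat. Control}, 68(2):851--866, 2023. Equation numbers refer to arXiv:2104.03186.

\bibitem{jallet}
W.~Jallet, E.~Dantec, E.~Arlaud, N.~Mansard and J.~Carpentier, ``Parallel and proximal constrained linear-quadratic methods for real-time nonlinear MPC,'' arXiv:2405.09197, 2024.

\bibitem{zhang}
L.~Zhang, G.~Bravo-Palacios, B.~Plancher and S.~Grammatico, ``Parallel dynamic programming for conic linear quadratic control,'' arXiv:2606.24632, 2026.

\bibitem{wright}
S.~J. Wright, ``Partitioned dynamic programming for optimal control,'' \emph{SIAM J. Optim.}, 1(4):620--642, 1991.

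\bibitem{sousa}
J.~Sousa-Pinto, ``Rake--compress Riccati recursions for parallel scenario-tree model predictive control,'' arXiv:2608.01332, 2026.

\bibitem{luenberger}
D.~G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\end{thebibliography}

\end{document}
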